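# On distribution-free estimation of moment constraints for entropy functionals

Claude

*Autonomous unpublished manuscript*

***Abstract*— Estimation of $d$ moments from a sample of size $n$ is studied with no assumption on the sampled distribution. The error is the minimum of an entropy functional, relative to that distribution, under the estimated constraints. For the normalized integrands $\gamma$ that are finite at zero, one randomized estimate has error of order $d(t+\ln d)/n$ with probability $1-e^{-t}$, for all of them at once, provided $t\geqslant1$ and this ratio is below an absolute constant. The order $(d+t)/n$ is attainable if and only if $\gamma$ is finite at zero and grows no faster than the Shannon integrand. Bounds on generalized minimizers follow when the true density is in the extended family of $\gamma$ and $s\gamma''(s)$ is bounded.**

## I. Introduction

Let $\varphi=(\varphi_0,\ldots,\varphi_d)$, $d\geqslant1$, be measurable real functions on a space $X$, with $\varphi_0=1$. Let $\gamma$ be strictly convex and differentiable on $(0,+\infty)$, and let $\gamma(0)$ be its limit at zero. For a $\sigma$-finite measure $\mu$, write $\mathcal L_{\mu,a}$ for the set of $g\geqslant0$ with $\int\varphi g\,d\mu=a$, and

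$$H_{\mu,\gamma}(a)=\inf\nolimits_{g\in\mathcal L_{\mu,a}}\int\gamma(g)\,d\mu .$$

Csiszár and Matúš [6] solved this minimization problem for a given $a$, without any constraint qualification. In inference, $a$ has to be measured from a sample. This work shows that the measurement can also be freed of regularity assumptions, and that the price depends on $\gamma$.

Let $x_1,\ldots,x_n$ be independent with an unknown distribution $P$. An *estimate* $\hat a$ is a Borel function of the vectors $v_i=\varphi(x_i)$ and of independent auxiliary randomness, with $\hat a_0=1$. Call $\gamma$ *normalized* if $\gamma(1)=\gamma'(1)=0$ and $\gamma''(1)$ exists and is finite. Then $H_{P,\gamma}(\hat a)$ is the least $\gamma$-divergence by which $P$ must be changed to have the moment vector $\hat a$. This error makes sense even if $P$ has no moments. Let $R_\gamma(d,n,t)$ be the infimum of those $r$ for which some estimate achieves

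$$H_{P,\gamma}(\hat a)\leqslant r\quad\text{with probability at least }1-e^{-t},$$

for all $X$, $\varphi$ and $P$.

For the Shannon integrand $\iota(s)=s\ln s-s+1$ and $d=1$, the empirical mean has error at most $(t+\ln2)/n$, by Chernoff's bound. For $d=2$ it admits no bound that is uniform in $P$, see Example 1.

Known results in higher dimension involve conditions on an exponential family, or constants depending on it [2], [13]. For arbitrary exponential families, $\rho$-estimation [1] gives the order $(d\ln n)/n$ in the weaker squared Hellinger distance, the family being known. Means of distributions with finite covariance can be estimated with nearly optimal Euclidean or Mahalanobis error [12], [3]. Such bounds ignore the constraint $g\geqslant0$ and do not imply that $H_{P,\gamma}(\hat a)$ is finite.

Section II collects the tools. In Section III, Theorem 1 provides, for $t\geqslant1$ and $n\geqslant Cd(t+\ln d)$, an estimate that is with probability at least $1-e^{-t}$ the exact moment vector of a $P$-density $g$ with

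$$0\leqslant g\leqslant2,\qquad\int(g-1)^2\,dP\leqslant C\,\frac{d\,(t+\ln d)}n .\tag{1}$$

This bounds the error simultaneously for all normalized $\gamma$ with $\gamma(0)$ finite. Here and below, $C$ and $c$ are positive absolute constants that may change from line to line.

In Section IV, Theorem 2 gives the optimal order $(d+t)/n$ for the Shannon integrand, when $n\geqslant6(1+d)$.

Section V contains converses. By Theorem 3, the order in (1) cannot be improved when $d\geqslant2$ and $t\geqslant9$. Theorem 4 shows that, among normalized $\gamma$, the order $(d+t)/n$ is attainable exactly when $\gamma(0)<+\infty$ and $\gamma(s)=O(s\ln s)$. Shannon entropy thus has the fastest growth for which dimension and confidence are paid for additively.

In Section VI, Theorem 5 transfers the bounds to the generalized minimizers of [6].

*Remark 1.* Several ingredients are borrowed. Averaging in blocks is as in median-of-means estimation [12], [3], and the passage to marginals is as in [5]. Lemma 2 is a linear instance of the Kac–Rice formula, cf. [7]. Reweighting vectors to bound their leverages goes back to [9], [4]. The union bound of Section IV is a sample compression argument in the spirit of [11]. The moment vectors of densities $g\leqslant2$ form a zonoid trimmed region [10].

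## II. Preliminaries

2.1. Put $D=1+d$. Passing to the $\varphi$-image, in Sections III and IV the measure $P$ lives on the hyperplane $\{v\in\mathbb R^D:v_0=1\}$ and $\varphi(v)=v$.

It suffices there to treat compactly supported $P$, with some slack in the constants. Indeed, let $P'$ be $P$ conditioned on a ball of probability $\beta$. With probability $\beta^n$ the sample falls into the ball, and it is then a sample from $P'$. If $g\in\mathcal L_{P',a}$ and $a_0=1$, the function $\tilde g$ equal to $g/\beta$ on the ball and to $0$ elsewhere is in $\mathcal L_{P,a}$, and

$$\int\tilde g^2dP=\frac1\beta\int g^2dP',\qquad\int\iota(\tilde g)\,dP=\int\iota(g)\,dP'-\ln\beta .$$

As the estimates do not depend on $P$, one can take $\beta$ arbitrarily close to $1$.

Large samples are reduced to small ones by averaging in blocks.

**Lemma 1.** *Let $P$ have compact support, let $P_q$ be the law of $\frac1q(v_1+\cdots+v_q)$, and let $G\in\mathcal L_{P_q,a}$, $a_0=1$. Then some $g\in\mathcal L_{P,a}$ satisfies $g\leqslant\sup G$ and*

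$$q\int(g-1)^2dP\leqslant\int(G-1)^2dP_q,\qquad q\int\iota(g)\,dP\leqslant\int\iota(G)\,dP_q .$$

*Proof.* Regard $G$ as a symmetric density with respect to $P^q$, and let $g$ be the density of its marginals. The functions $g(v_j)-1$ are the projections of $G-1$ onto $q$ mutually orthogonal subspaces of $L_2(P^q)$. This gives the first inequality. The second is superadditivity of I-divergence from a product measure. □

2.2. Let $W$ be a real vector space, identified with $\mathbb R^\delta$, let $\kappa\geqslant2$, and put $m=\kappa\delta$. The linear maps $\ell:W\to\mathbb C^\kappa$ form a copy of $\mathbb C^m$. For such $\ell$ and $v\in W$ put

$$w(v)=(1+|\ell v|^2)^{-1/2},\qquad y(v)=w(v)\,v,\qquad\Gamma(v)=\big(\mathrm{Id}+\ell v\,(\ell v)^*\big)^{-1}.$$

Then $0\prec\Gamma(v)\preceq\mathrm{Id}$, and at least $\kappa-1$ eigenvalues of $\Gamma(v)$ equal $1$.

Given a list $v_1,\ldots,v_N$ in $W$, repetitions allowed, consider the equations

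$$\eta_i^*\,\ell v_i=\xi_i,\qquad i=1,\ldots,N,\tag{2}$$

in the unknown $\ell$. Here $\eta_i\in\mathbb C^\kappa$ and $\xi_i\in\mathbb C$ are independent standard complex Gaussians. Write $w_i=w(v_i)$ and $y_i=y(v_i)$. For a sublist $M$ of length $m$ let

$$f_M(\ell)=\pi^{-m}\,\mathsf E\,\big|\det(u_i\otimes y_i)_{i\in M}\big|^2,$$

where the $u_i$ are independent centered complex Gaussian vectors with covariances $\Gamma(v_i)$.

**Lemma 2.** *The law of the least squares solution of* (2), *restricted to the event that this solution is unique, has the density*

$$\sum\nolimits_{|M|=m}f_M(\ell)\prod\nolimits_{i\notin M}w_i^2 .\tag{3}$$

*Hence the integral of* (3) *is at most $1$. It equals $1$ if the list contains $\kappa$ disjoint bases of $W$.*

*Proof.* Write (2) as $L\ell=\xi$. Given an injective $L$, the solution has the density $\pi^{-m}\det(L^*L)\,e^{-|L\ell|^2}$, and this expression vanishes for other $L$. By the Cauchy–Binet formula, $\det(L^*L)=\sum_M|\det(\eta_i\otimes v_i)_{i\in M}|^2$. The density of $\eta_i$ multiplied by $e^{-|\eta_i^*\ell v_i|^2}$ equals $w_i^2$ times the density of $u_i$. Averaging over the $\eta_i$ gives (3).

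If $M$ is a union of $\kappa$ disjoint bases, the polynomial $\det(\eta_i\otimes v_i)_{i\in M}$ is nonzero when $\eta_i$ is the $k$-th unit vector on the $k$-th basis. It is therefore nonzero almost surely. □

2.3. Two published results are used in Section IV.

*Base packing* [8]. A finite list in $W$ contains $\kappa$ disjoint bases if, for every subspace $W'\subseteq W$, at least $\kappa(\dim W-\dim W')$ of its members lie outside $W'$.

*Partition theorem* [14, Corollary 1.5]. If $\sum_iz_iz_i^*=\mathrm{Id}$ and $|z_i|^2\leqslant\alpha$ for all $i$, then for each $r\geqslant1$ the indices can be split into $r$ classes so that the sum of $z_iz_i^*$ over any class has norm at most $(r^{-1/2}+\alpha^{1/2})^2$.

## III. One estimate for many functionals

The empirical moments cannot be used, even on finite spaces.

*Example 1.* Let $P$ be uniform on $\{2,4,\ldots,2^N\}$, $N\geqslant3$, and $\varphi(x)=(1,x,x^2)$. With $x^*$ the largest sample point, put $\psi(x)=(2r-r^2)\ln N$ where $r=x/x^*$. This linear combination of the $\varphi_j$ is nonnegative on the sample and equals $\ln N$ at $x^*$. Separating the points with $r=1$, those with $1/\ln N\leqslant r\leqslant\frac12$, and the rest,

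$$\int e^\psi dP\leqslant1+N^{-1/4}\log_2\ln N+e^2\leqslant10 .$$

Every probability density $g$ satisfies $\int\iota(g)\,dP\geqslant\int\psi g\,dP-\ln\int e^\psi dP$. Hence the empirical mean $\bar v$ has $H_{P,\iota}(\bar v)\geqslant\frac1n\ln N-\ln10$ for every sample, which is unbounded in $N$.

**Theorem 1.** *For $t\geqslant1$ and $n\geqslant Cd(t+\ln d)$ there exists an estimate $\hat a$ such that, for every $P$, with probability at least $1-e^{-t}$ some $g\in\mathcal L_{P,\hat a}$ satisfies* (1). *On this event,*

$$H_{P,\gamma}(\hat a)\leqslant C\,\frac{d\,(t+\ln d)}n\ \sup_{0\leqslant s\leqslant2,\ s\ne1}\frac{\gamma(s)}{(s-1)^2}$$

*for all normalized $\gamma$. The supremum is finite if $\gamma(0)$ is.*

The estimate is a weighted mean whose weights $w$ come from fitting pure noise by (2). The next lemma shows that these weights bound the leverages with respect to $P$ itself, not only with respect to the sample.

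**Lemma 3.** *Let $P$ be compactly supported and absolutely continuous on the hyperplane. Let $W=\mathbb R^D$, $\kappa=p+1$ and $N\geqslant m$, and let $\ell$ be the least squares solution of* (2) *for a sample of size $N$ from $P$. Put*

$$\omega=\int w^2dP,\qquad T=\int yy^{\mathsf T}dP,\qquad\tau(v)=y(v)^{\mathsf T}T^{-1}y(v).$$

*Then, for every fixed $v$ and every integer $0\leqslant k\leqslant N-m$,*

$$\mathsf E\,\tau(v)^p\leqslant\binom Np,\qquad\mathsf E\,\omega^{-k}\leqslant\binom Nm\Big/\binom{N-k}m .$$

*Proof.* Let $z_1,z_2,\ldots$ be independent vectors in $\mathbb C^m$ with $\mathsf E z_iz_i^*=Q\succ0$, and let $B$ be a fixed $m\times j$ matrix. Then

$$\mathsf E\,|\det(z_1,\ldots,z_{m-j},B)|^2=(m-j)!\,\det Q\,\det(B^*Q^{-1}B).\tag{4}$$

To see this, reduce to $Q=\mathrm{Id}$, project onto the orthogonal complement of the columns of $B$, and expand the determinant.

Take $Q=\int\Gamma\otimes yy^{\mathsf T}dP$. Averaging (3) over the sample and using (4) with $j=0$, the probability density of $\ell$ is

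$$f(\ell)=\pi^{-m}\,\frac{N!}{(N-m)!}\,\omega^{N-m}\det Q .$$

The same expression with $N-k$ in place of $N$ has integral at most $1$. This is the second assertion.

Next, apply Lemma 2 to $N-p$ sample points together with $p$ copies of $v$, and retain only the sets $M$ that contain all the copies. Their columns form the matrix $B=U\otimes y(v)$, where $U$ has $p$ independent Gaussian columns of covariance $\Gamma(v)$. Since $Q\preceq\mathrm{Id}\otimes T$,

$$\mathsf E\det(B^*Q^{-1}B)\geqslant\tau(v)^p\,\mathsf E\det(U^*U)\geqslant p!\,\tau(v)^p .$$

The last step follows by projecting the columns of $U$ onto a $p$-dimensional subspace on which $\Gamma(v)$ is the identity. By (4),

$$1\geqslant\int\pi^{-m}\frac{(N-p)!}{(N-m)!}\,\omega^{N-m}\det Q\cdot p!\,\tau(v)^p\,d\ell=\binom Np^{-1}\int\tau(v)^pf(\ell)\,d\ell .\qquad\square$$

**Lemma 4.** *Let a vector function $z$ satisfy $\int zz^{\mathsf T}dP=\mathrm{Id}$ and $|z|^2\leqslant K$, and let $\bar z$ be its mean over a sample of size $N'$. With probability at least $1-80K^2e^{-cN'/K}$ there exists $h$ with $|h|\leqslant\frac1{10}$ and $\bar z=\int(1+h)z\,dP$.*

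*Proof.* Let $\Delta=\bar z-\int z\,dP$ and $h_0=\langle\Delta,z\rangle$. Then $\int h_0z\,dP=\Delta$ and $|h_0|\leqslant2K$. At a fixed point, $h_0$ is a mean of $N'$ independent centered variables, bounded by $2K$ and of variance at most $K$. By Bernstein's inequality, the set $A=\{|h_0|>\frac1{20}\}$ has $\mathsf E P(A)\leqslant2e^{-cN'/K}$. Thus $P(A)\leqslant1/(40K^2)$ with the stated probability.

In that case $\Delta'=\int_Ah_0z\,dP$ satisfies $|\langle\Delta',z\rangle|\leqslant2K^2P(A)\leqslant\frac1{20}$. The function $h=h_0(1-\mathbf 1_A)+\langle\Delta',z\rangle$ is as required. □

*Proof of Theorem 1.* Let $P$ have compact support and let

$$Z=\Big\{\int Gv\,dP:\ 0\leqslant G\leqslant1.6\Big\}.$$

This set is compact, by weak compactness. It is first shown that $Cd(t+\ln d)$ observations suffice to achieve $\hat a\in Z$ with probability at least $1-\frac12e^{-t}$.

Suppose that $P$ is absolutely continuous. Take

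$$p=\lceil C(t+\ln D)\rceil,\quad m=(p+1)D,\quad N=50m,\quad K=e^2N/p,\quad N'=\lceil CpK\rceil .$$

Then $K\leqslant CD$. Compute $\ell$ from the first $N$ observations as in Lemma 3. Let $\bar y$ be the mean of $y$ over the next $N'$ observations, and put $\hat a=\bar y/\bar y_0$.

Lemma 3 with $k=25m$ gives $\mathsf E\,\omega^{-k}\leqslant4^m$, so $\omega\geqslant0.9$ except with probability $e^{-m}$. It also gives $\mathsf E\int(\tau/K)^pdP\leqslant e^{-p}$. Therefore, except with probability $(10K+N')e^{-p}$,

$$\int_{\{\tau>K\}}\tau\,dP\leqslant\tfrac1{10}$$

and $\tau\leqslant K$ at all $N'$ observations.

As $yy^{\mathsf T}\preceq\tau T$, the displayed inequality implies that $T_0=\int_{\{\tau\leqslant K\}}yy^{\mathsf T}dP\succeq T/2$. For each $\ell$ satisfying it, apply Lemma 4 to $z=T_0^{-1/2}y\,\mathbf 1_{\{\tau\leqslant K\}}$, with the bound $2K$. Outside an event of total probability at most $CpD^2e^{-p}\leqslant\frac12e^{-t}$,

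$$\bar y=\int_{\{\tau\leqslant K\}}(1+h)\,w\,v\,dP,\qquad|h|\leqslant\tfrac1{10}.$$

Here $\bar y_0\geqslant0.9\,(\omega-0.1)\geqslant0.72$. Since $w\leqslant1$ and $1.1/0.72<1.6$, it follows that $\hat a\in Z$.

To cover all $P$, replace each $v_i$ by $v_i+\varepsilon\zeta_i$, where the $\zeta_i$ are independent and uniform on the unit ball of $\{v_0=0\}$. Call the resulting estimate $\hat a^\varepsilon$, using the solution of least norm if $\ell$ is not unique. For fixed data and randomness, $\hat a^\varepsilon$ is a bounded semialgebraic function of $\varepsilon\in(0,1]$. It thus has a limit as $\varepsilon\downarrow0$, and this limit is taken as $\hat a$.

By the case just treated, with probability at least $1-\frac12e^{-t}$ the point $\hat a^\varepsilon$ is the mean of $v+\varepsilon\zeta$ under a probability density bounded by $1.6$. Conditioning that density on $v$ shows that $\hat a^\varepsilon$ is within $\varepsilon$ of $Z$. By Fatou's lemma, with at least the same probability this happens for infinitely many $\varepsilon=1/j$. Then $\hat a\in Z$.

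Finally, apply this estimate to the means of $N+N'$ disjoint blocks of length $q=\lfloor n/(N+N')\rfloor$. Lemma 1 provides $g\in\mathcal L_{P,\hat a}$ with $g\leqslant1.6$ and $\int(g-1)^2dP\leqslant1/q$. By 2.1, (1) follows for arbitrary $P$. The bound on $H_{P,\gamma}(\hat a)$ is immediate from (1). □

## IV. The Shannon functional

**Theorem 2.** *For $n\geqslant6(1+d)$ there exists an estimate $\hat a$, not depending on $t$, such that for every $P$ and $t>0$*

$$H_{P,\iota}(\hat a)\leqslant C\,\frac{d+t}n$$

*with probability at least $1-e^{-t}$.*

The order is optimal already for standard Gaussian laws with unknown mean, where $H_{P,\iota}$ is half the squared Euclidean error.

Until the last step of the proof let $n=6D$. Write $A\lesssim B$, or $B\gtrsim A$, if $A\leqslant C^nB$. The estimate will be a combination, with nonnegative and well-spread weights, of a bounded number of groups of observations. For each group, it can also be guessed without seeing that group.

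A *code* is a pair $(M,A)$, where $M$ is a nonempty multiset in $\{1,\ldots,n\}$ with multiplicities at most $2$, and $A$ is a set of indices not occurring in $M$. There are at most $4^n$ codes.

For given data, a code defines a measure $\nu_{M,A}$ on $\mathbb R^D$ of mass at most $1$. Let $W$ be the span of $v_i$, $i\in M$. If $|M|\ne3\dim W$, the measure is zero. Otherwise, draw $\ell$ from the subprobability density $f_M$ of 2.2 with $\kappa=3$. Then draw a centered real Gaussian vector in $W$ with covariance

$$S_A=\sum\nolimits_{j\notin A,\ v_j\in W}y_jy_j^{\mathsf T},$$

and let $\nu_{M,A}$ be its law. This measure does not depend on the $v_i$ with $i\in A$.

For an absolute constant $c_0>0$, fixed in the next proof, let

$$\mathcal C(A)=\Big\{\sum\nolimits_{i\in A}p_iv_i:\ 0\leqslant p_i\leqslant1,\ \sum\nolimits_{i\in A}p_i\geqslant c_0n\Big\}.$$

For a sequence of $1600$ codes $(M_s,A_s)$, take the largest measure below all $\nu_{M_s,A_s}$ and restrict it to $\mathcal C(\bigcup_sA_s)$. Let $\sigma$ be the sum of these restrictions over all such sequences. These measures depend on the data in a Borel way.

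**Lemma 5.** *For all data, $\sigma(\mathbb R^D)\gtrsim1$.*

*Proof. Step 1: choice of $\ell$.* Choose a subspace $W$ maximizing $|\{i:v_i\in W\}|-3\dim W$. Put $V=\{i:v_i\in W\}$, $\delta=\dim W$ and $m=3\delta$. Comparison with $\mathbb R^D$ gives $|V|-m\geqslant n/2$. Comparison with the subspaces of $W$ shows, by base packing, that $V$ contains three disjoint bases. By Lemma 2, some set $M\subseteq V$ of size $m$ satisfies

$$\int f_M\prod\nolimits_{V\setminus M}w_i^2\,d\ell\geqslant2^{-n}.$$

Since $\int f_M\leqslant1$, the product is at least $2^{-n-1}$ on a set of $f_M$-measure at least $2^{-n-1}$.

There are at most $3^n$ multisets $M'$ in $V$ of size $m$ with multiplicities at most $2$, and $\int f_{M'}\leqslant1$ for each. So the set where $\sum_{M'}f_{M'}>3^n2^{n+2}f_M$ has $f_M$-measure at most $2^{-n-2}$. Hence there is a set $\Omega$ with $\int_\Omega f_M\gtrsim1$ on which $f_M>0$ and

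$$\prod\nolimits_{V\setminus M}w_i\gtrsim1,\qquad f_{M'}\lesssim f_M\ \text{ for all }M'.\tag{5}$$

Fix $\ell\in\Omega$.

*Step 2: an exchange.* Let $E_i=\{u\in\mathbb C^3:|u|^2+|u^*\ell v_i|^2\leqslant1\}$, the image of the unit ball under $\Gamma(v_i)^{1/2}$. The quantity $\pi^mf_{M'}$ is the sum of $|\det(u_i\otimes y_i)_{i\in M'}|^2$ over the $3^m$ choices of columns $u_i$ of the matrices $\Gamma(v_i)^{1/2}$. By multilinearity and the Cauchy–Schwarz inequality,

$$3^{-m}\pi^mf_{M'}\leqslant\max\nolimits_{u_i\in E_i}|\det(u_i\otimes y_i)_{i\in M'}|^2\leqslant\pi^mf_{M'}.\tag{6}$$

Suppose, say, that the third coordinate of $\ell v_i$ has the largest modulus. For $k=1,2$ there is a vector $p_k=e_k+\alpha_ke_3$ orthogonal to $\ell v_i$, with $|\alpha_k|\leqslant1$. Then $\frac12p_k\in E_i$. Each $u\in E_i$ is the sum of $u(1)p_1$ and $u-u(1)p_1$. Both summands lie in $3E_i$. The former has zero second coordinate and the latter has zero first coordinate.

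Expand the maximal determinant for $M$ accordingly, keep the largest of the $2^m$ terms, and divide its vectors by $3$. This yields $k(i)\in\{1,2,3\}$ and $u_i,u_i'\in E_i$, $i\in M$, such that

$$u_i(k(i))=0,\qquad u_i'(k(i))=\tfrac12,\qquad|\det(u_i\otimes y_i)_{i\in M}|^2\gtrsim f_M .\tag{7}$$

For $i\in V\setminus M$ choose any $k(i)$ and $u_i'\in E_i$ with $u_i'(k(i))=\frac12$.

Let $I\subseteq V$ maximize $|\det(y_i)_{i\in I}|$ among the sets of size $\delta$, and let $\Delta>0$ be the maximum. Put $I_k=\{i\in I:k(i)=k\}$. Write

$$u_i'\otimes y_i=\sum\nolimits_{j\in M}c_{ji}\,u_j\otimes y_j .$$

For $i\in I_k$, the $k$-th component of this identity reads

$$\tfrac12y_i=\sum\nolimits_{j\in M,\ k(j)\ne k}c_{ji}\,u_j(k)\,y_j .$$

Given $Y\subseteq\{1,2,3\}$, substitute this into $\det(y_i)_{i\in I}$ for all $i\in I_k$, $k\in Y$. Since $|u_j(k)|\leqslant1$,

$$\Delta\leqslant2^\delta\sum|\det(y_j)_{j\in O}|\prod\nolimits_{k\in Y}|\det(c_{ji})_{j\in O_k,\,i\in I_k}|.\tag{8}$$

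The sum runs over the sets $O_k\subseteq\{j\in M:k(j)\ne k\}$ with $|O_k|=|I_k|$, $k\in Y$, for which the union

$$O=\bigcup\nolimits_{k\in Y}O_k\ \cup\ \bigcup\nolimits_{k\notin Y}I_k$$

is disjoint.

Let $M_k$ be the multiset obtained from $M$ by deleting $O_k$ and adding $I_k$. As $O_k\cap I_k=\emptyset$, no index of $O_k$ occurs in $M_k$. By Cramer's rule for minors, the $k$-th minor in (8) is, up to sign, a determinant as in (6) for $M_k$ divided by the determinant in (7). Its squared modulus is therefore $\lesssim f_{M_k}/f_M$, which is $\lesssim1$ by (5).

The sum (8) has at most $8^n$ terms, and the first factor of each is at most $\Delta$. Consequently, the largest term satisfies

$$|\det(y_j)_{j\in O}|\gtrsim\Delta,\qquad f_{M_k}\gtrsim f_M\quad(k\in Y).\tag{9}$$

Denote by $I^k$ the basis $O$ obtained for $Y=\{k\}$. It avoids $I_k$, so no index belongs to all four bases $I,I^1,I^2,I^3$. From now on, $O$, $O_k$ and $M_k$ refer to $Y=\{1,2,3\}$. Put also $O_0=V\setminus M$ and $M_0=M$.

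*Step 3: reweighting.* For $\beta_i\geqslant0$, $i\in V$, let

$$\Phi(\beta)=\ln\det\sum\nolimits_Ve^{-\beta_i}y_iy_i^{\mathsf T}+0.81\sum\nolimits_V\beta_i .$$

By the Cauchy–Binet formula, $\Phi(0)\leqslant2\ln\Delta+n\ln2$. Bounding the determinant from below by the geometric mean of the terms of the four bases gives

$$\Phi(\beta)\geqslant2\ln\Delta-Cn+(0.81-0.75)\sum\nolimits_V\beta_i .$$

So $\Phi$ has a minimizer, and its weights $\rho_i=e^{-\beta_i/2}\leqslant1$ satisfy $\prod_V\rho_i\gtrsim1$.

Put $S=\sum_V\rho_i^2y_iy_i^{\mathsf T}$. The partial derivatives of $\Phi$ at the minimizer are nonnegative, that is, $\rho_i^2y_i^{\mathsf T}S^{-1}y_i\leqslant0.81$. By the partition theorem, $V$ splits into $400$ classes, each contributing at most $0.95^2S$ to $S$. Hence $S_A\succeq S/11$ whenever $A$ lies within one class.

*Step 4: volumes.* Consider the $1600$ codes $(M_k,A)$, where $0\leqslant k\leqslant3$ and $A$ is the intersection of $O_k$ with a class. Each $M_k$ spans $W$, as $f_{M_k}>0$. The union of the sets $A$ is $O_0\cup O$. Let

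$$\Pi=\Big\{\sum\nolimits_{O_0}\rho_iy_i+\sum\nolimits_Os_i\rho_iy_i:\ 0\leqslant s_i\leqslant1\Big\}.$$

By (9), this parallelepiped has volume $\gtrsim\Delta$. Since $|O_0|\geqslant n/2$ and $\prod_{O_0}\rho_iw_i\gtrsim1$, the inequality of arithmetic and geometric means gives $\sum_{O_0}\rho_iw_i\geqslant c_0n$ for an absolute $c_0>0$. With this $c_0$, $\Pi\subseteq\mathcal C(O_0\cup O)$.

Every $b\in\Pi$ satisfies $b^{\mathsf T}S^{-1}b\leqslant n$, hence $b^{\mathsf T}S_A^{-1}b\leqslant11n$. Also $\det S_A\leqslant2^n\Delta^2$. Thus each of the $1600$ Gaussian densities is $\gtrsim1/\Delta$ on $\Pi$. By (9), the minimum of the $1600$ joint densities of $(\ell,b)$ has integral $\gtrsim f_M(\ell)$ over $b\in\mathcal C(O_0\cup O)$.

Such a sequence of codes exists for each $\ell\in\Omega$. The $b$-marginal of a minimum of joint densities lies below each of their $b$-marginals. Summing over all sequences of codes whose multisets have size $m$ and span $W$, and integrating over $\Omega$, gives $\sigma(\mathbb R^D)\gtrsim\int_\Omega f_M\gtrsim1$. □

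*Proof of Theorem 2.* For $n=6D$, draw $b$ from $\sigma/\sigma(\mathbb R^D)$ and put $\hat a=b/b_0$.

Let $P$ have compact support. The level sets of I-divergence are weakly compact, so $H_{P,\iota}$ is lower semicontinuous and there is no duality gap. For $a_0=1$,

$$H_{P,\iota}(a)=\sup\Big\{\langle\vartheta,a\rangle:\ \int e^{\langle\vartheta,v\rangle}dP\leqslant1\Big\}.$$

Fix $r>0$ and let $\mathcal B=\{b:b_0>0,\ H_{P,\iota}(b/b_0)>r\}$. Using a countable dense set of admissible $\vartheta$, choose a Borel map $\vartheta(b)$ with $\langle\vartheta(b),b\rangle>rb_0$ on $\mathcal B$.

If $b\in\mathcal B\cap\mathcal C(\bigcup_sA_s)$, then for at least one $s$

$$\sum\nolimits_{i\in A_s}|\langle\vartheta(b),v_i\rangle|_+>c_0nr/1600 .\tag{10}$$

For fixed $b$ and $s$, the event (10) has probability at most $2^ne^{-cnr}$, because $\int e^{|\langle\vartheta(b),v\rangle|_+}dP\leqslant2$. The measure $\nu_{M_s,A_s}$ is independent of the observations in $A_s$. By Fubini's theorem, the expected $\nu_{M_s,A_s}$-measure of the set of $b\in\mathcal B$ satisfying (10) obeys the same bound.

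Summing over $s$ and over at most $4^{1600n}$ sequences gives $\mathsf E\,\sigma(\mathcal B)\lesssim e^{-cnr}$. By Lemma 5,

$$\Pr\{H_{P,\iota}(\hat a)>r\}\leqslant C^ne^{-cnr}.$$

This is at most $\frac12e^{-t}$ for $r=C(1+t/D)$.

For general $n$, apply the estimate to the means of $6D$ blocks of length $q=\lfloor n/(6D)\rfloor\geqslant n/(12D)$. Lemma 1 divides the error by $q$, and 2.1 removes the compactness assumption. □

## V. Converse results

**Theorem 3.** *Let $d\geqslant2$, $t\geqslant9$, $s>1$ and $n\geqslant d(t+\ln d)$, and put*

$$\lambda=\frac{t+\ln d}{16\ln(2s)} .$$

*For every estimate there exist $P$ and $\varphi$ on a finite space such that, with probability greater than $e^{-t}$, each $g\in\mathcal L_{P,\hat a}$ satisfies*

$$P\{g<\tfrac12\}\geqslant\frac{d\lambda}{12n}\qquad\text{or}\qquad P\{g\geqslant s\}\geqslant\frac\lambda{4sn}.\tag{11}$$

*In particular, for every normalized $\gamma$,*

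$$R_\gamma(d,n,t)\geqslant\frac\lambda{12n}\min\Big\{d\,\gamma(\tfrac12),\ \frac{\gamma(s)}s\Big\}.\tag{12}$$

*Proof.* Let $X$ consist of $k=\lfloor d/2\rfloor$ pairs of points and one further point. Let $\varphi_1,\ldots,\varphi_{2k}$ be the indicators of the paired points, and $\varphi_d=0$ if $d$ is odd. Each pair has mass $\lambda/n$, divided in the ratio $2s:1$ between a heavy and a light point. A heavy point thus has mass $q\geqslant\lambda/(2n)$. Choose the heavy points independently and uniformly at random.

Call a paired point *marked* if its coordinate of $\hat a$ is at least $q/2$. An unmarked heavy point has $g<\frac12$, and a marked light point has $g\geqslant s$. So (11) holds if at most $k/2$ pairs contain a marked point, or if some marked point is light.

Let $N_j$ be the number of observations in the $j$-th pair. With probability at least $\frac12$, $\sum_jN_j\leqslant2k\lambda$, and then at most $k/4$ pairs have $N_j>8\lambda$. If in addition more than $k/2$ pairs contain a marked point, at least $k/4$ of these have $N_j\leqslant8\lambda$.

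Given the sample and $\hat a$, the choices of heavy points remain independent. Either point of a pair with $N_j\leqslant8\lambda$ is light with conditional probability at least

$$\frac1{1+(2s)^{N_j}}\geqslant\tfrac12(2s)^{-8\lambda}=\frac{e^{-t/2}}{2\sqrt d}.$$

Hence (11) holds with probability at least

$$\tfrac12\Big[1-\exp\Big(-\frac{k\,e^{-t/2}}{8\sqrt d}\Big)\Big]\geqslant\frac{e^{-t/2}}{64}>e^{-t}.$$

The same is then true for some fixed choice of the heavy points. Finally, (12) follows because $\gamma$ is nonnegative, decreases on $[0,1]$ and increases on $[1,+\infty)$. □

For $s=3$, the bound $g\leqslant2$ excludes the second alternative in (11). The first then forces $\int(g-1)^2dP\geqslant cd(t+\ln d)/n$. Thus (1) is sharp up to the constant.

**Theorem 4.** *For a normalized $\gamma$ the following are equivalent.*

(i) *There is a constant $C_\gamma$ such that $R_\gamma(d,n,t)\leqslant C_\gamma(d+t)/n$ for all $d\geqslant1$, $t>0$ and $n\geqslant6(1+d)$.*

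(ii) *$\gamma(0)<+\infty$, and $\gamma(s)=O(s\ln s)$ as $s\to+\infty$.*

*Proof.* Under (ii), $\gamma$ is at most a constant multiple of $\iota$, and Theorem 2 gives (i).

Assume (i). Let $X=\{0,1\}$, $\varphi_1(x)=x$ and $t=1$. Considering the point mass at $0$, an estimate with a finite error bound must return $(1,0)$ on the all-zero sample with probability at least $1-e^{-1}$. It then returns $(1,0)$ with probability greater than $e^{-1}$ also when $P\{1\}$ is positive and small enough. The error is at least $\gamma(0)P\{1\}$ in that case, so $\gamma(0)$ is finite.

Fix $\lambda=36C_\gamma/\gamma(\frac12)$. For large $s$ put $d=\lceil16\lambda\ln(2s)\rceil$ and $t=16\lambda\ln(2s)-\ln d$, so that $9\leqslant t\leqslant d$. For large $n$, (12) and (i) give

$$\min\Big\{3C_\gamma d,\ \frac{\lambda\gamma(s)}{12s}\Big\}\leqslant2C_\gamma d .$$

Hence $\gamma(s)/s\leqslant24C_\gamma d/\lambda=O(\ln s)$. □

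*Remark 2.* Suppose that $\gamma(0)$ is finite and $\gamma(s)\geqslant s^{1+\alpha}$ for large $s$, with $\alpha>0$. Taking $s$ of order $d^{1/\alpha}$ in (12) shows that, in the range of Theorem 3, the bound of Theorem 1 is optimal for this single $\gamma$ up to a factor of order $\ln d$. For quadratic $\gamma$ this agrees with the lower bound on Mahalanobis error in [3]. The exact order of $R_\gamma$ for an individual $\gamma$ growing faster than $\iota$ is not determined here. The constant in Theorem 2 is very large, and no efficient way to compute its estimate is claimed.

## VI. Generalized minimizers under estimated constraints

Now $\gamma$ need not be normalized. Let $\mu$ be $\sigma$-finite and $\gamma(0)$ finite, with $\gamma(0)=0$ if $\mu$ is infinite. The following notions are from [6].

The Bregman distance $B_\gamma(g,f)$ is the $\mu$-integral of $\gamma(g)-\gamma(f)-\gamma'(f)(g-f)$, the integrand being $0$ where $g=f=0$. If $H_{\mu,\gamma}(a)$ is finite, there is a generalized minimizer $g_a$, and every minimizing sequence has a subsequence converging to it $\mu$-a.e.

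For a face $F$ of the convex core $cc_\varphi(\mu)$, let $\hat F=\varphi^{-1}(cl(F))$. The nonzero members of the extended family $exn(\mathcal F_\gamma)$ have the form

$$f=\gamma^{*\prime}(\langle\vartheta,\varphi\rangle)\,\mathbf 1_{\hat F},$$

where $\gamma^*$ is the convex conjugate, $\int_{\hat F}\gamma^*(\langle\vartheta,\varphi\rangle)\,d\mu<+\infty$, and $\langle\vartheta,\varphi\rangle<\gamma'(+\infty)$ a.e. on $\hat F$.

**Theorem 5.** *Let $\gamma$ be twice continuously differentiable on $(0,+\infty)$, and let the sample have a $\mu$-density $f\in exn(\mathcal F_\gamma)$. In each of the following cases, with probability at least $1-e^{-t}$ the value $H_{\mu,\gamma}(\hat a)$ is finite and the stated bound holds.*

(i) *If $s\gamma''(s)\leqslant\Lambda$ for $0<s<2\sup f$, and $n$, $t$, $\hat a$ are as in Theorem 1, then*
$$B_\gamma(g_{\hat a},f)\leqslant C\Lambda\,d(t+\ln d)/n .$$

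(ii) *If $s\gamma''(s)\leqslant\Lambda$ for all $s>0$, and $n$, $t$, $\hat a$ are as in Theorem 2, then*
$$B_\gamma(g_{\hat a},f)\leqslant C\Lambda\,(d+t)/n .$$

*Proof.* Let $dP=f\,d\mu$, $a=\hat a$ and $g\in\mathcal L_{P,a}$, with $g\leqslant2$ in case (i). Then $gf\in\mathcal L_{\mu,a}$. Since $\iota''(s)=1/s$, Taylor's formula gives

$$B_\gamma(gf,f)\leqslant\Lambda\int\iota(g)\,dP\leqslant\Lambda\int(g-1)^2dP .$$

By Theorems 1 and 2, it suffices to show that if $B_\gamma(gf,f)$ is finite, then so is $H_{\mu,\gamma}(a)$, and $B_\gamma(g_a,f)\leqslant B_\gamma(gf,f)$.

The probability density $gf$ vanishes outside $\hat F$, so $a\in F$ by [6, Section 2.3]. Hence every $h\in\mathcal L_{\mu,a}$ vanishes a.e. outside $\hat F$, by [6, Lemma 7]. The identity [6, Lemma 4], applied on $\hat F$, gives

$$\int\gamma(h)\,d\mu=A+B_\gamma(h,f)+\int_{\hat F}h\,|\gamma'(0)-\langle\vartheta,\varphi\rangle|_+\,d\mu,$$

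where

$$A=\gamma(0)\,\mu(X\setminus\hat F)+\langle\vartheta,a\rangle-\int_{\hat F}\gamma^*(\langle\vartheta,\varphi\rangle)\,d\mu .$$

The constant $A$ is finite, because $\gamma^*\geqslant-\gamma(0)$. The last term of the identity is nonnegative. It vanishes for $h=gf$, since $f=0$ where $\langle\vartheta,\varphi\rangle\leqslant\gamma'(0)$.

Therefore $H_{\mu,\gamma}(a)$ is finite, and every minimizing sequence $h_j$ has $\limsup_jB_\gamma(h_j,f)\leqslant B_\gamma(gf,f)$. Pass to a subsequence converging a.e. to $g_a$. The Bregman integrand is nonnegative and lower semicontinuous in its first argument, so Fatou's lemma completes the proof. □

Case (i) covers $\gamma(s)=s^\alpha$, $\alpha>1$, with bounded $f$. For $\gamma(s)=s\ln s$, case (ii) bounds the I-divergence of the maximum entropy solution from the true density in every extended exponential family. In both cases, $\hat a$ is computed without knowledge of $\mu$ or $\gamma$.
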